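\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}

\title{\bf Unpredictable Waiting Times in Heavily Loaded\\ Tandem Polling Queues with Long Switchovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately the time a customer spends in a tandem of polling queues can be predicted from the state seen on arrival. The network has two products, two stations with exhaustive service, Poisson arrivals, and exponential service and switchover times whose means depend on the station but not on the product. We let both loads tend to one, keeping fixed the ratio of the spare capacities and the ratio of the mean switchover times, and obtain a dichotomy for the steady state. Suppose the mean switchover times are at least of order $(1-\rho)^{-1}$, and the ratio $\theta$ of the downstream to the upstream mean cycle time exceeds one and avoids an explicit set of integers. Then every estimate based on the full state is wrong by more than 25\% for a non-vanishing fraction of customers. If the switchover times are of smaller order, or $\theta$ fails this condition, the relative error of the conditional mean tends to zero in probability. Without switchover times, the mean squared error of every estimate is still at least of order $(1-\rho)^{-3/2}$, whereas $O((1-\rho)^{-1})$ is attainable under first-come first-served.
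\end{abstract}

\section{Introduction}

A plant that makes several products on shared machines often serves one product until its queue is empty and then changes over to the next. The lead time of a new order then depends heavily on the queue lengths and on the positions of the servers. Suman and Krishnamurthy \cite{SK21} therefore propose to quote the mean waiting time conditioned on the state seen on arrival. They approximate this quantity for two products and two stations in tandem, and outline an extension to exponential switchover times.

This paper determines how much such quotes can achieve. A better algorithm can reduce the error in computing the conditional mean. It cannot reduce the difference between that mean and the time the customer actually spends in the network. One would expect this difference to be relatively small in a congested network, since a long wait is made up of many independent service times. This is true of the time spent at the first station. We show that it can fail once a second station is added.

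For an example, take equal arrival rates for the two products and load $\rho$ at both stations. Let the mean switchover time be $1/(1-\rho)$ at station 1 and \emph{twice} that at station 2. As $\rho\to1$, switchovers take up a vanishing fraction of the time, and the total queue at each station becomes deterministic to first order. Nevertheless, every state-based quote misses by more than 25\% with probability bounded away from zero. If the second switchover is instead equal to the first, or \emph{three} times as long, the relative error of the conditional mean tends to zero.

We make three contributions, all in heavy traffic with product-independent service and switchover rates. First, we prove this lower bound for an open set of cycle time ratios and identify its cause: the network steers itself to states in which a small fluctuation decides whether a whole batch catches a visit of the second server. Second, we prove that the conditional mean is asymptotically exact in all the remaining cases of our scaling. Third, we bound the mean squared error from below in the model without switchover times, which is the main model of \cite{SK21}.

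Section \ref{sec:lit} reviews earlier work. Section \ref{sec:model} gives the model and the theorems. Section \ref{sec:prelim} collects preliminary results, which are proved in Appendix \ref{app}. The theorems are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:num}. Section \ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}

The related work falls into three groups.

\medskip
\textbf{Delay Prediction:} Reiman \cite{R82} shows that in a heavily loaded Jackson network the sojourn time is determined, to first order, by the queue lengths on arrival. Whitt \cite{W99} and Ibrahim and Whitt \cite{IW09} study the accuracy of delay estimates at a single station. For tandem polling queues, Suman and Krishnamurthy approximate conditional means \cite{SK21} and, with setups, unconditional means \cite{SK22}. They measure accuracy against simulated means. Our bounds concern realized waiting times and do not contradict those experiments.

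\medskip
\textbf{Polling Queues in Heavy Traffic:} Coffman, Puhalskii and Reiman \cite{CPR95,CPR98} develop the averaging principle for one station, under which the total workload is frozen while the individual queues cycle deterministically. Winands \cite{W07} analyzes one station with large deterministic setups. The work closest to ours is that of Reiman and Wein \cite{RW99}. They conjecture this separation of time scales for a tandem with two customer types and setups, and use it to approximate the sojourn time of a customer who finds a given state. The deterministic picture behind our Results \ref{r:path} and \ref{r:count}, in which a downstream cycle spans a whole number of upstream cycles, should be credited to them. Jennings \cite{J08} proves diffusion limits for the total workloads of two polling stations in series.

\medskip
\textbf{Randomness on the Fluid Scale:} Random fluid limits occur in other polling models; see Foss and Kovalevskii \cite{FK99} and, for an overloaded station, Frolkova, Foss and Zwart \cite{FFZ}. These are limits of transient processes. The mechanism that holds our network near a discontinuity resembles the oscillating random walk of Kemperman \cite{K74}, whose step distribution depends on the sign of its position.

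\medskip
To our knowledge, it has not been shown before that waiting times in a stable polling tandem can remain random to first order in steady state, given the full state. Fixed switchover times fall under our Theorem \ref{t:pos}, which supports the picture of \cite{RW99} for product-independent rates. Theorem \ref{t:neg} shows where deterministic prediction stops being possible.

\section{Model Description and Approach}\label{sec:model}

\subsection{Model Description}

Customers of type $i=1,2$ arrive in independent Poisson streams with fixed rates $\lambda_i>0$, where $\lambda_1+\lambda_2=1$. They visit station 1 and then station 2. Each station has one server and an unlimited first-come first-served (FCFS) queue for each type. Service times at station $j$ are exponential with rate $\mu_j=1/(1-\eps_j)$, so its load is $1-\eps_j$. As in the experiments of \cite{SK21}, the rates do not depend on the type.

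Each server is assigned to one queue. When it finds that queue empty, at the end of a service or of a switchover, it \emph{switches}. It is then assigned to the other queue and performs an exponential switchover with mean $s_j$, whether or not anyone is waiting. If $s_j=0$, switching takes no time and the server idles when its station is empty. All service and switchover times are independent.

Fix $\beta,\gamma>0$. We consider any sequence of networks with
\[
\eps_1=\eps\to0,\qquad \eps_2=\beta\eps,\qquad s_1=s\ge0,\qquad s_2=\gamma s,\qquad s\eps\to\kappa\in[0,\infty].
\]
For $s>0$ the mean cycle time at station $j$ is $2s_j/\eps_j$, so the ratio of the mean cycle times is
\[
\theta=\gamma/\beta .
\]
Call $\theta$ \emph{matched} if $\theta\le1$, or if $\theta$ is an integer and $\lambda_1\theta$ is not. Otherwise call it \emph{mismatched}.

Let $X_i$ and $Y_i$ be the numbers of type $i$ customers at stations 1 and 2, with totals $X$ and $Y$. Let $I_j$ indicate that server $j$ is not serving. The state $\Xi$ consists of the four queue lengths, the two assignments, and $I_1,I_2$. For a tagged customer arriving in steady state, $\Xi^a$ denotes the state it finds together with its type. As in \cite{SK21}, its waiting time $W$ is its total time in the network.

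Put $r_i=1/(1-\lambda_i)$, so that $1/r_1+1/r_2=1$. Let $\cZ=\{kr_i: k=1,2,\dots;\ i=1,2\}$, and for $z\in\cZ$ define
\[
n^-(z)=\lceil z/r_1\rceil+\lceil z/r_2\rceil-1=\lceil z\rceil-1,\qquad
n^+(z)=\lfloor z/r_1\rfloor+\lfloor z/r_2\rfloor+1=\lfloor z\rfloor+1 .
\]
These are the left and right limits at $z$ of the staircase $u\mapsto\lfloor u/r_1\rfloor+\lfloor u/r_2\rfloor+1$, so the intervals $[n^-(z),n^+(z)]$ tile $[1,\infty)$. An integer lies in the interior of one of them exactly when it belongs to $\cZ$. Hence $\theta$ is mismatched exactly when $n^-(z^*)<\theta<n^+(z^*)$ for some $z^*\in\cZ$, which is then unique.

\begin{theorem}\label{t:neg}
Suppose that $\kappa>0$ and $\theta$ is mismatched. Then $(Y-z^*X)/s$ is tight in steady state. Moreover, there is $c>0$ such that, for all small $\eps$ and every function $g$,
\[
\P\big(|W-g(\Xi^a)|>W/4\big)\ge c .
\]
\end{theorem}

\begin{theorem}\label{t:pos}
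Suppose that $\kappa=0$ or $\theta$ is matched. Then $W/\E[W\mid\Xi^a]\to1$ in probability.
\end{theorem}

\begin{theorem}\label{t:zero}
Suppose that $s=0$. There is $c>0$ such that, for all small $\eps$ and every function $g$,
\[
\E\big[(W-g(\Xi^a))^2\big]\ge c\,\eps^{-3/2}.
\]
If both stations instead serve all customers in order of arrival, the conditional mean has mean squared error $O(\eps^{-1})$.
\end{theorem}

\subsection{Approach}

Informally, station 1 releases alternating batches of about $r_1X$ and $r_2X$ customers. Server 2 leaves a queue when all $Y$ customers at its station are of the other type. The number of upstream cycles per downstream cycle therefore jumps from $n^-(z)$ to $n^+(z)$ as $Y/X$ crosses a point $z\in\cZ$. We call $Y=zX$ a \emph{tie}.

Flow balance forces this number to equal $\theta$ on average. When $\theta$ is mismatched, server 2 switches too often below the tie at $z^*$, so that $Y$ grows. Above the tie it switches too rarely, so that $Y$ falls. The restoring drift is of order $s$ per cycle, and the noise per cycle is of order $s+\sqrt{s/\eps}$. These are comparable exactly when $\kappa>0$. In that case the network stays so close to the tie that the noise of a single cycle decides where a visit ends.

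\section{Preliminaries}\label{sec:prelim}

We use six results. Results \ref{r:steady} and \ref{r:path} describe the steady state and the sample paths. Results \ref{r:count} and \ref{r:early} concern the switches of server 2. Results \ref{r:two} and \ref{r:reach} connect ties with prediction errors. Define the scales
\[
L=(1+s)/\eps,\qquad \sigma=s+\sqrt L .
\]
Then $\sigma=o(L)$ and $\eps L\le\sigma$. If $\kappa>0$, then $s\to\infty$ and $\sigma=O(s)$. If $\kappa=0$, then $1+s=o(\sigma)$ and $\sigma\sim\sqrt L$.

The \emph{window} is the time interval $[0,TL]$ for a fixed $T$. A quantity is $O_p(\sigma)$ if its supremum over the window, divided by $\sigma$, is bounded in probability. We write ``whp'' for ``with probability tending to one''. Both notions are uniform over the initial states under consideration. The constants $c,C>0$ may change from line to line. A state is \emph{$\eta$-interior} if $X/L$ and $Y/L$ lie in $[\eta,1/\eta]$.

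We construct the network from the arrival streams, with total count $\Lambda$, from Poisson processes $S_j$ of rate $\mu_j$ that run while server $j$ is serving, and from the successive switchover durations $H_{j1},H_{j2},\dots$. The first duration is a residual one if a switchover is in progress. All of these are independent of $\Xi(0)$. Let $J_j(t)=\int_0^tI_j\,du$, and let a hat denote a centered process. Station $j$ has $t+\mu_j(\eps_jt-J_j(t))+\hat S_j(t-J_j(t))$ departures by time $t$. For $V=Y-zX$ this gives
\begin{equation}\label{e:V}
V(t)-V(0)=(1+z)\mu_1\big(\eps_1t-J_1(t)\big)-\mu_2\big(\eps_2t-J_2(t)\big)+M(t).
\end{equation}
Here $M(t)=(1+z)\hat S_1(t-J_1(t))-\hat S_2(t-J_2(t))-z\hat\Lambda(t)$ is a martingale with $\E\sup_{u\le t}M(u)^2\le Ct$. We also use the following fact, which follows by truncating $F$ and $F'$ at the same levels:
\begin{equation}\label{e:zero}
\text{if $F$ and $F'$ have the same law and $\E(F'-F)^+<\infty$, then $\E[F'-F]=0$.}
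\end{equation}

\begin{result}\label{r:steady}
The network is positive recurrent. In steady state $\P(I_j=1)=\eps_j$, and $X/L$, $L/X$ and $Y/L$ are bounded in probability as $\eps\to0$. If $s\to\infty$, then $X/L\to2\lambda_1\lambda_2$ in probability.
\end{result}
\begin{proof} See Appendix \ref{app}. \end{proof}

In steady state, therefore, $\E J_j(TL)=\eps_jTL=O(\sigma)$. By \eqref{e:V}, the stationary $X$ and $Y$ change by $O_p(\sigma)$ over the window.

A \emph{period} is the time between consecutive switches of server 1. Its type is that of the assigned queue. Its \emph{run} is the set of customers it delivers to station 2.

\begin{result}\label{r:path}
Let $X(0)/L\in[\eta,1/\eta]$. In the window, server 1 switches $O_p(1)$ times, $J_1=O_p(\sigma)$, $X(t)=X(0)+O_p(\sigma)$, and station 1 has $t+O_p(\sigma)$ departures by time $t$. At a time $t$ in a period of type $i$, the remaining length of the period and the remaining size of its run are $r_iX_i(t)+O_p(\sigma)$. For a complete period both are $r_iX(0)+O_p(\sigma)$.

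If $\Xi(0)$ is $\eta$-interior, then also server 2 switches $O_p(1)$ times, $J_2=O_p(\sigma)$, $Y(t)=Y(0)+O_p(\sigma)$, and station 2 has $t+O_p(\sigma)$ departures by time $t$. Whp server 2 switches in every subinterval of length $CL$, where $C$ does not depend on $T$.
\end{result}
\begin{proof} See Appendix \ref{app}. \end{proof}

A switch of server 2 is \emph{ordinary} if the server turns to the type of the current period, and \emph{early} otherwise. Since service is exhaustive,
\begin{equation}\label{e:switch}
\text{at a switch to type $i$, \ $Y$ = number of type $i$ deliveries since the preceding switch.}
\end{equation}
The \emph{remainder} of a switch that leaves type $i$ is $r_iX_i$ if the switch is early, and $0$ if it is ordinary. Start from an interior state, and consider an early switch to type $i$ that is not the first switch in the window. No run of type $i$ is in progress at that moment. So \eqref{e:switch} and Result \ref{r:path} give
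\begin{equation}\label{e:early}
Y(0)=a+\ell\,r_iX(0)+O_p(\sigma)\quad\text{for an integer }\ell\ge0,
\end{equation}
where $a$ is the remainder of the preceding switch.

The next result holds path by path.

\begin{result}\label{r:count}
Let $s>0$, and let server $j$ switch $N_j$ times in a given interval. Suppose every period of type $i$ delivers at most $b_i^+$ customers during the interval, and at least $b_i^-$ if it is contained in the interval. Let $k_1,k_2$ be positive integers and $n=k_1+k_2-1$. With $C$ depending only on $k_1,k_2$:
\begin{enumerate}
\item[(a)] if $Y>(k_i-1)b_i^+$ throughout, for both $i$, then $N_2\le N_1/n+C$;
\item[(b)] if $Y<k_ib_i^-$ throughout, for both $i$, then $N_2\ge N_1/n-C$.
\end{enumerate}
\end{result}
\begin{proof} See Appendix \ref{app}. \end{proof}

\begin{result}\label{r:early}
Start from $\eta$-interior states with $\min_{z\in\cZ}|Y-zX|/\sigma\to\infty$. Whp, within the window, the switch of server 2 that follows an ordinary switch is ordinary, and all its switches from the third on are ordinary.
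\end{result}
\begin{proof} See Appendix \ref{app}. \end{proof}

Given $0<m<m'$, write $i'=3-i$ and call an $\eta$-interior state \emph{contested for type $i$} if server 1 is serving type $i'$, server 2 is serving type $i$, and
\[
Y\ge X,\qquad X/8\le r_{i'}X_{i'}\le X/4,\qquad m\sigma\le Y_i-r_{i'}X_{i'}\le m'\sigma .
\]
In such a state, server 2 is due to run out of type $i$ customers just as the next run of that type begins.

\begin{result}\label{r:two}
For each $\eta$ there is $m$ such that, for every $m'>m$, the following holds for some $c>0$ and all small $\eps$. If a type $i$ customer finds a state contested for type $i$, and $A=r_{i'}X_{i'}+X_i$, then
\[
\P(W\le1.01A\mid\Xi^a)\ge c\qquad\text{and}\qquad\P(W\ge1.79A\mid\Xi^a)\ge c .
\]
\end{result}
\begin{proof} See Appendix \ref{app}. \end{proof}

\begin{result}\label{r:reach}
Fix $\eta,m,K>0$ and $z\in\cZ$. There are $m'>m$ and $c>0$ such that, in steady state and for all small $\eps$,
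\[
\P(\Xi\text{ is contested for some type})\ge c\,\P\big(\Xi\text{ is $2\eta$-interior},\ |Y-zX|\le K\sigma\big).
\]
\end{result}
\begin{proof} See Appendix \ref{app}. \end{proof}

\section{Determination of Prediction Errors}\label{sec:main}

We work in steady state. Fix $z\in\cZ$, and write $V=Y-zX$ and $n^\pm=n^\pm(z)$. Let $T$ be a large integer, let $\Delta$ denote an increment over the window, and let $N_j$ count the switches of server $j$ in it.

Put $\Sigma_j(u)=H_{j1}+\dots+H_{j\lfloor u\rfloor}$, so that $\Sigma_j(N_j-1)\le J_j(TL)\le\Sigma_j(N_j+1)$. Let $U(u_1,u_2)$ be the right side of \eqref{e:V} at $t=TL$, with $M$ unchanged and the two displayed terms $J_j(t)$ replaced by $\Sigma_j(u_j)$.

Suppose that $\kappa>0$. Since $r_1+r_2=1/(\lambda_1\lambda_2)$, Results \ref{r:steady} and \ref{r:path} show that two consecutive periods last $2L+o_p(L)$. Hence $|N_1-T|\le C$ whp. Also, for deterministic $u_1=T+O(1)$ and $u_2=T/n+O(1)$,
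\begin{equation}\label{e:drift}
\lim_{\eps\to0}\ \frac1s\,\E[U(u_1,u_2)\mid\Xi(0)]=\beta T\Big(\frac\theta n-1\Big)+O(1).
\end{equation}
Here and in Results \ref{r:trap} and \ref{r:escape}, the constants $c$ and $C$ and the $O(1)$ terms do not depend on $T$.

\subsection{Analysis of Scenario: Long Switchovers and Mismatched Cycles}

\begin{result}\label{r:trap}
If $\kappa>0$ and $n^-<\theta<n^+$, then $V/\sigma$ is tight.
\end{result}

\begin{proof}
Pass to a subsequence along which $V(0)/\sigma$ converges in law on $[-\infty,\infty]$, with masses $\pi_\pm$ at $\pm\infty$. We must show that both masses vanish. Choose $\omega\to\infty$ so slowly that $\omega\sigma=o(L)$ and that both $\P(\pm V(0)>\omega\sigma)$ and $\P(\pm V(0)>3\omega\sigma)$ tend to $\pi_\pm$. Let $B_\pm=\{\pm V(0)>3\omega\sigma\}$ and $b=\lambda_1\lambda_2L$, and define
\[
F_+=\big(Y-\max(zX,b)-2\omega\sigma\big)^+,\qquad F_-=(-V-2\omega\sigma)^+ .
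\]
Whp $zX>b$ throughout the window, and $\Delta V=O_p(\sigma)$. Hence $\Delta F_\pm=\pm\one_{B_\pm}\Delta V$ whp.

Apply Result \ref{r:count} with $b_i^\pm=r_iX(0)\pm\sqrt\omega\,\sigma$. Take $k_i=\lfloor z/r_i\rfloor+1$ on $B_+$ and $k_i=\lceil z/r_i\rceil$ on $B_-$. It follows that, whp,
\[
N_2\le T/n^++C\ \text{ on }B_+,\qquad N_2\ge T/n^--C\ \text{ on }B_- .
\]

\emph{Above the tie.} Whp $\Delta F_+\le\one_{B_+}U(T-C,\,T/n^++C)$. To take expectations, we show that $(\Delta F_+)^+/s$ is bounded in mean square for fixed $T$. Replacing $Y$ by $\max(Y,b)$ does not change $F_+$, so
\[
(\Delta F_+)^+\le(\Delta\max(Y,b))^++z(-\Delta X)^+ .
\]
Use the departure counts preceding \eqref{e:V}, and for $Y$ start from its last upcrossing of $b$ if there is one. This bounds the right side by $\mu_2J'$, plus a deterministic $O(s)$ term, plus martingale suprema of root mean square $O(\sqrt L)=O(s)$. Here $J'=\int_0^{TL}I_2\one\{Y\ge b\}\,dt$.

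Let $N'$ count the switchovers at station 2 that end in the window with $Y\ge b$. The customers present at the end of a switchover leave during the next two visits, and each customer is present at no more than two such ends. Thus $(N'-2)b\le2S_2(TL)$, and $N'$ is bounded in mean square. The compensator of $N'$ is $J'/s_2$, so $\E(N'-J'/s_2)^2=\E N'$. Therefore $J'/s$ is bounded in mean square, as required.

The variable $U/s$ is also bounded in mean square. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $o(s)$. Now \eqref{e:zero} and \eqref{e:drift} give
\[
0\le\pi_+\big[\beta T(\theta/n^+-1)+O(1)\big].
\]
The bracket is negative for large $T$, so $\pi_+=0$.

\emph{Below the tie.} Let $D=(J_1(TL)-\Sigma_1(T-C))^+$. We have $\E J_1(TL)=T(1+s)$, and $J_1(TL)\ge\Sigma_1(T-C)$ whp. Hence $\limsup\E D/s=O(1)$. Whp,
\[
\Delta F_--(1+z)\mu_1D\le-\one_{B_-}U(T-C,\,T/n^--C).
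\]
By \eqref{e:V}, the left side is always at most $(1+z)\mu_1\Sigma_1(T-C)+\mu_2\eps_2TL+|M(TL)|$, which has root mean square $O(s)$. Taking expectations as before gives
\[
0\le-\pi_-\beta T(\theta/n^--1)+O(1).
\]
Since $\theta>n^-$ and $T$ is arbitrary, $\pi_-=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:neg}]
The first assertion is Result \ref{r:trap} with $z=z^*$, since $\sigma=O(s)$. Together with Result \ref{r:steady}, it gives $\eta$ and $K$ such that, with probability at least $1/2$, the state is $2\eta$-interior and $|V|\le K\sigma$. Take $m$ from Result \ref{r:two}, and then $m'$ from Result \ref{r:reach}. Poisson arrivals see time averages, so with probability bounded below the tagged customer finds a state contested for its own type.

Suppose $|W-g|\le W/4$. If $W\le1.01A$, this forces $g<1.27A$. If $W\ge1.79A$, it forces $g>1.34A$. So every value of $g$ fails on one of the two events in Result \ref{r:two}.
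\end{proof}

\subsection{Analysis of Scenario: Short Switchovers or Matched Cycles}

\begin{result}\label{r:escape}
If $\kappa=0$ or $\theta\notin(n^-,n^+)$, then $|V|/\sigma\to\infty$ in probability.
\end{result}

\begin{proof}
Suppose that a subsequential limit law of $V(0)/\sigma$ has mass $\pi_0>0$ on $\mathbb R$. Choose continuity points $\pm K$ such that $[-K,K]$ has mass at least $0.9\pi_0$, and let $B=\{|V(0)|\le K\sigma\}$. For each fixed $T$, we have $\Delta V=O_p(\sigma)$, and $V(TL)$ has the law of $V(0)$. Hence
\[
\limsup\P\big(B,\ |V(TL)|>K\sigma\big)\le0.1\pi_0 .
\]
We obtain a contradiction by showing that $\liminf\P(|\Delta V|>2K\sigma\mid B)\ge1/3$ for large $T$.

Since $J_j(TL)=o_p(L)$, we have $M(TL)=M^\circ+o_p(\sigma)$, where $M^\circ=(1+z)\hat S_1(TL)-\hat S_2(TL)-z\hat\Lambda(TL)$. This variable is independent of $\Xi(0)$ and of the switchover durations. Moreover, $M^\circ/\sqrt L$ tends to a centered normal variable with variance proportional to $T$. If $\kappa=0$, the other terms of \eqref{e:V} have mean absolute value $o(\sigma)$, and the claim follows.

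Let $\kappa>0$. On $B$, apply Result \ref{r:count}(a) with $k_i=\lceil z/r_i\rceil$ and Result \ref{r:count}(b) with $k_i=\lfloor z/r_i\rfloor+1$. Their hypotheses hold with a margin of order $L$, so $T/n^+-C\le N_2\le T/n^-+C$ whp.

If $\theta\ge n^+$, we use the resulting bound $\Delta V\ge U(T+C,\,T/n^+-C)$. After $M$ is replaced by $M^\circ$, the right side is independent of $B$. Divided by $\sigma$, it converges in law to a constant, plus fixed nonzero multiples of two sums of order $T$ standard exponentials, plus a normal variable that vanishes if $\kappa=\infty$. These terms are independent. The limit has variance at least $cT$, and its mean is at least $-C$ by \eqref{e:drift}. By the central limit theorem, it exceeds $2K$ with probability more than $1/3$ when $T$ is large.

If $\theta\le n^-$, the same argument applies to the bound $\Delta V\le U(T-C,\,T/n^-+C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pos}]
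By Results \ref{r:steady} and \ref{r:escape}, $\min_{z\in\cZ}|Y-zX|/\sigma\to\infty$ in probability. Run the stationary network on $(-\infty,0)$ and add the tagged customer, say of type 1, at time 0.

By Result \ref{r:path}, $X_1$ follows a sawtooth of height $X$ with fixed nonzero slopes, up to $O_p(\sigma)$. By stationarity, $L/X_1(0)$ is then bounded in probability. So is $L/W$, because the $X_1(0)$ customers must be served first. Fix $\delta>0$. Outside an event of probability $\delta$ we have $X_1(0)\ge\eta L$ and $X(0),Y(0)\le L/\eta$, for a suitable $\eta$. Let $\zeta=\min(\delta/4,\lambda_1\eta/8)$. We show that the history up to time 0 then determines $W$ to within $\delta L$ whp.

\emph{Case 1: $Y(0)\le\zeta L$.} Apply Result \ref{r:path} at the first time that $Y\ge\zeta L$. It shows that whp $Y\le2\zeta L$ throughout the window. The tagged customer leaves station 1 at time $A+O_p(\sigma)$, where $A=X_1(0)$ if the current period has type 1 and $A=r_2X_2(0)+X_1(0)$ otherwise. Whp at least $\lambda_1\eta L/2$ customers follow it in the same run. More than $2\zeta L$ of them reach station 2 in the next $3\zeta L$ time units, so by then it has left. Thus $|W-A|\le4\zeta L$ whp.

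\emph{Case 2: $Y(0)>\zeta L$.} Apply Result \ref{r:early} from time $-TL$, with $T$ so large that whp server 2 switches at least three times before time 0. Whp the last of these switches is ordinary. So are all later switches in the window, since that step uses only \eqref{e:early}, which one added customer does not affect.

By \eqref{e:switch}, the switch after an ordinary switch that leaves type $i$ occurs when $Y(0)+O_p(\sigma)$ customers of type $i$ have been delivered. The state is far from every tie. So whp this happens in the $\lceil Y(0)/(r_iX(0))\rceil$-th following period of type $i$, at a time that the history determines up to $O_p(\sigma)$.

Each visit to queue 1 thus ends during a period of type 2. The tagged customer is served in the first such visit that ends after its run. The history identifies this visit whp. It also gives, up to $O_p(\sigma)$, the start of the visit and the number of customers served in it before the tagged customer. Hence it determines $W$ up to $O_p(\sigma)$.

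\emph{Passing to the conditional mean.} Let $W'$ be a conditionally independent copy of $W$ given the history. Since $\delta$ is arbitrary, $W-W'=o_p(L)$. By the Markov property, $W$ and $W'$ are also independent and identically distributed given $\Xi^a$.

We claim that $\E[W^2\mid\Xi^a]\le C(X+Y+s+1)^2$. At each station the customer waits through at most four stages: two switchovers, one visit to queue 2, and the service of its own queue up to itself. During a visit to queue 2 at station $j$, the number of type 2 customers at or before that station moves like an M/M/1 queue with rates $\lambda_2<1$ and $\mu_j>1$. The visit ends no later than this number reaches zero. So any stage that begins with $q$ customers in the network has a duration of root mean square at most $C(q+s+1)$. The number of arrivals during the stage obeys the same bound. Iterating over the eight stages proves the claim.

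The claim gives uniform integrability of $W/L$ on events where $(X+Y)/L$ is bounded. So $\E[\,|W-W'|\mid\Xi^a]=o_p(L)$, and Jensen's inequality gives $W-\E[W\mid\Xi^a]=o_p(L)$. Since $L/W$ is bounded in probability, the theorem follows.
\end{proof}

\subsection{Analysis of Scenario: Zero Switchover Times}

\begin{proof}[Proof of Theorem \ref{t:zero}]
Here $L=1/\eps$ and $\sigma=\sqrt L$. The totals form a Jackson tandem, so $X$ and $Y$ are independent geometric variables with parameters $\eps$ and $\beta\eps$. Therefore
\[
\P\big(L\le X\le2L,\ |Y-r_1X|\le\sigma\big)\ge c\sqrt\eps .
\]
By Result \ref{r:reach}, the tagged customer finds a state contested for its type with probability at least $c\sqrt\eps$. By Result \ref{r:two}, the conditional variance of $W$ in such a state is at least $cL^2$. Multiplying gives the lower bound.

Under FCFS, given the state, $W$ is a function of at most $2X+Y+2$ independent service times, each of variance at most one. It is 1-Lipschitz in each of them. The Efron--Stein inequality \cite{ES81} bounds the variance of such a function by the sum of the variances of its arguments. Finally, $\E[2X+Y+2]=O(1/\eps)$.
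\end{proof}

\section{Numerical Illustration}\label{sec:num}

Table \ref{tab} evaluates the limits for two product mixes when $\kappa>0$. The entries come from the theorems and not from simulation. In the mismatched cases, Theorem \ref{t:neg} and Result \ref{r:steady} give $Y/L\to2\lambda_1\lambda_2z^*$ in probability.

\begin{table}[h]
\centering
\caption{Heavy-traffic behavior with long switchovers.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\lambda_1$ & $\theta$ & $z^*$ & Limit of $Y/L$ & Vanishing relative error possible\\
\hline
$1/2$ & $1,3,5,\dots$ & -- & -- & yes\\
$1/2$ & $1<\theta<3$ & $2$ & $1$ & no\\
$1/2$ & $3<\theta<5$ & $4$ & $2$ & no\\
\hline
$1/3$ & $1,2,4,5,7,\dots$ & -- & -- & yes\\
$1/3$ & $1<\theta<2$ & $3/2$ & $2/3$ & no\\
$1/3$ & $2<\theta<4$ & $3$ & $4/3$ & no\\
\hline
\end{tabular}
\end{table}

Two effects are visible. Within one mismatched interval, shortening the switchovers at station 2 leaves its total queue unchanged to first order. Also, the product mix alone can decide predictability: $\theta=3$ is matched for $\lambda_1=1/2$ and mismatched for $\lambda_1=1/3$.

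\section{Conclusions}\label{sec:concl}

For two products and two stations with product-independent exponential rates, we have determined when the state on arrival predicts the waiting time to first order under the heavy-traffic scaling of Section \ref{sec:model}. Prediction fails exactly when the switchovers are at least of order $(1-\rho)^{-1}$ and the cycle times are mismatched. In that regime no improvement in the computation of conditional means yields a reliable point estimate, and a promised lead time should be based on the conditional distribution. We have not estimated the constant in Theorem \ref{t:neg}, nor shown that the exponent $3/2$ in Theorem \ref{t:zero} is attained. Product-dependent rates, other switchover distributions and longer lines are not covered.

\appendix
\section{Proofs of the Preliminary Results}\label{app}

\begin{proof}[\textbf{Proof of Result \ref{r:steady}}]
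For $s=0$ the totals form a Jackson tandem and the claims are immediate. Let $s>0$. A customer is present at the end of at most two switchovers at each station, and switchovers end at rate $1/s_j$. Starting empty, we therefore have
\[
\E\int_0^tXI_1\,du\le2s_1t,\qquad\E\int_0^tYI_2\,du\le2s_2t .
\]
Departures cannot exceed arrivals, so $\E J_j(t)\ge\eps_jt$. Thus $\{X\le4s_1/\eps_1\}$ has positive long-run frequency, and station 1 is positive recurrent. Likewise $\{Y\le4s_2/\eps_2\}$ has positive frequency. Hence so does some finite set of states, and the network is positive recurrent. In steady state, flow balance gives $\P(I_j=1)=\eps_j$, and the bounds above give $\E[XI_1]\le2s_1$ and $\E[YI_2]\le2s_2$.

Level crossing gives $\P(X=k)=\mu_1\P(X=k+1,I_1=0)$. It follows that $X$ has the law of an independent sum $G+X'$, where $\P(G=k)=\eps(1-\eps)^k$ and $X'$ has the law of $X$ given $I_1=1$. This is the decomposition of Fuhrmann and Cooper \cite{FC85}. Hence $\E X\le2L$, and $L/X$ is bounded in probability along subsequences on which $s$ is bounded.

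Now let $s\to\infty$. A period of type $i$ that starts with $x$ customers consists of a switchover and an M/M/1 busy period. The number $x'$ present at its end satisfies
\[
\E[x'\mid x]=m_i(x+\mu_1s),\quad\operatorname{Var}(x'\mid x)\le C(x+s^2),\quad m_i=\frac{1-\lambda_i}{\mu_1-\lambda_i}=1-r_i\eps+O(\eps^2).
\]
Iterate these relations. In the limit, the content at switches of either type has mean asymptotic to $2s/((r_1+r_2)\eps)\sim2\lambda_1\lambda_2L$ and variance $O(\sigma^2/\eps)=o(L^2)$. Switchovers end at a constant rate, so $X'$ is distributed as the content at the end of a switchover. This exceeds the content at its start by $O_p(s)$. Since $G=o_p(L)$, we get $X/L\to2\lambda_1\lambda_2$.

It remains to bound $Y$. Let $b=\lceil KL\rceil$ and $F=\min(X,b)+Y$. This process has unit jumps at a bounded rate, and its drift is
\[
\one\{X<b\}+\mu_1(1-I_1)\one\{X>b\}-\mu_2(1-I_2)\ \le\ \mu_1\eps_1\one\{X>b\}+\mu_2(I_2-\eps_2).
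\]
Choose $f$ with $f'=0$ below $2b$, $f'=1$ above $3b$, and $f'$ linear in between. By \eqref{e:zero}, $f(F)$ has mean drift zero in steady state. Since $F>2b$ implies $Y>b$,
\[
\mu_2\eps_2\P(Y\ge3b)\le\mu_1\eps_1\P(X>b)+\mu_2\P(I_2=1,\,Y>b)+C/b\le C(1+s)/b .
\]
So $\P(Y\ge3b)\le C/K$.
\end{proof}

\begin{proof}[\textbf{Proof of Result \ref{r:path}}]
On the window, the centered Poisson processes are $O_p(\sqrt L)$, and $(\mu_j-1)TL=O(\sigma)$. Stop when $X$ first falls to half its initial value. Until then, each switch puts server 1 at a queue of at least $\eta L/2$ customers, all of whom are served before the next switch. So there are $O_p(1)$ switches and $J_1=O_p(\sigma)$. The estimates for the departures and for $X$ follow, and they show that whp the stopping does not occur.

In a period of type $i$, the queue $X_i$ falls at rate $1-\lambda_i=1/r_i$ up to an error $O_p(\sigma)$, and it equals $X$ at the start. This gives the statements on periods and runs.

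The same stopping argument applies to $Y$ and server 2. Finally, an interval of length $CL$ without a switch of server 2 would put more than $2L/\eta$ customers in its unattended queue, if $C$ is large. Whp this does not happen.
\end{proof}

\begin{proof}[\textbf{Proof of Result \ref{r:count}}]
Number the periods consecutively. The \emph{index} of a switch of server 2 is the number of the current period if the switch is ordinary, and one less if it is early. Consider two consecutive switches, the second being to type $i$. Suppose that $\ell$ periods of type $i$ meet the time between them. If the first switch has index $q$, these periods are $q+1,q+3,\dots,q+2\ell-1$, and the second switch has index $q+2\ell-1$. This also holds for $\ell=0$.

(a) By \eqref{e:switch}, $Y\le\ell b_i^+$ at the second switch, so $\ell\ge k_i$. The types alternate, and the average of $2k_1-1$ and $2k_2-1$ is $n$. Summing the index increments gives $N_1\ge nN_2-C$.

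(b) Let $e$ and $e'$ indicate that the first and the second switch are early. The first of the $\ell$ periods can be cut short only if $e=1$, and the last only if $e'=0$. So at least $\ell-e-(1-e')$ of them lie entirely between the switches. By \eqref{e:switch}, at most $k_i-1$ can do so. Hence $\ell\le k_i+e-e'$, and the terms $e-e'$ telescope when we sum. Only a bounded number of periods precede the first switch or follow the last, because an unattended queue of type $i$ cannot receive $k_i$ complete runs. Thus $N_1\le nN_2+C$.
\end{proof}

\begin{proof}[\textbf{Proof of Result \ref{r:early}}]
An early switch that follows an ordinary one would give \eqref{e:early} with $a=0$. The hypothesis excludes this whp. It remains to show that whp the second and third switches are not both early.

Suppose they are, and let the second occur in a period of type $i$. Whp server 2 was already serving type $i$ when this period began. Otherwise its first switch was at most $O_p(\sigma)$ before that moment, or after it, and \eqref{e:switch} would give $Y=O_p(\sigma)$. In particular, the period begins inside the window. By \eqref{e:early} for the third switch, the second switch occurs $d+O_p(\sigma)$ after the start of the period, where
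\[
d=r_iX(0)\big\lceil Y(0)/(r_iX(0))\big\rceil-Y(0).
\]
The hypothesis gives $d/\sigma\to\infty$, and $d=O(L)$.

There are $O_p(1)$ periods, so it suffices to treat one. Restart time at its beginning, with $w$ customers in queue $i$ at station 2. Until either server switches, this queue has length
\[
Q(t)=w+S_1((t-H)^+)-S_2(t),
\]
where $H$ is the switchover at station 1, and $H,S_1,S_2$ are independent. We show that, for fixed $K$, the probability that $Q$ first hits zero within $K\sigma$ of time $d$ tends to zero uniformly in $w$.

If $\kappa=\infty$, then $\sqrt L=o(s)$. At the times in question, $Q(t)=w+(\mu_1-\mu_2)d-\mu_1H+o_p(s)$. The claim follows because $H/s$ has a bounded density.

If $\kappa<\infty$, then after time $H$ the process $Q$ moves like the walk $R=S_1-S_2$. The time at which $R$ first reaches $-u$ has density $(u/t)\P(R(t)=-u)$; see \cite[Sections II.7 and XIV.6]{F71}. Let $1\le t=O(L)$. Since $\eps^2L$ is bounded, $\E|R(t/2)|\le C\sqrt t$. Also $\max_v\P(R(t/2)=v)\le C/\sqrt t$. If $R(t)=-u$, the walk moves by at least $u/2$ in one of the two halves of $[0,t]$. Therefore $\P(R(t)=-u)\le C/u$, and the density is at most $C/t$. The probability in question is at most $\P(H>d/2)+CK\sigma/d$, which tends to zero.
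\end{proof}

\begin{proof}[\textbf{Proof of Result \ref{r:two}}]
Take $i=1$, and let queue lengths without a time argument refer to time 0. The current period ends at $t_0=r_2X_2+O_p(\sigma)$, and the tagged customer leaves station 1 at $t_1=A+O_p(\sigma)$. Let $Q(t)$ be $Y_1$, plus the type 1 deliveries by time $t$, minus $S_2(t)$. This equals $Y_1(t)$ until server 2 switches. By Result \ref{r:path},
\[
Q(t)=Y_1-\min(t,\,r_2X_2)+O_p(\sigma),\qquad t\le t_1,
\]
with an error bound that does not depend on $m$ or $m'$. Choose $m$ so large that $Q$ stays positive on $[0,t_1]$ with probability at least $1/2$. On this event the customer joins a queue of length $O_p(\sigma)$ that is being served, and $W=A+O_p(\sigma)$. This proves the first bound.

Let $H$ be the switchover that starts at $t_0$. No type 1 customer is delivered before $t_0+H$, so
\[
Q(t_0+H)=(Y_1-\mu_2t_0)-\mu_2H-\hat S_2(t_0+H).
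\]
For some $K$ depending on $m'$, with probability at least $1/2$ we have $Y_1-\mu_2t_0\le K\sigma$ and $t_0\ge\eta L/9$. The variables $t_0$ and $H$ and the process $S_2$ are independent. Given such a $t_0$, the probability that $\mu_2H+\hat S_2(t_0+H)>K\sigma$ is bounded below. For $\kappa>0$, use the event $\{H>K\sigma,\ \hat S_2(t_0+H)\ge0\}$ and $\sigma=O(s)$. For $\kappa=0$, use the central limit theorem and $\sigma\sim\sqrt L$.

On this event, server 2 leaves queue 1 at time $t_0+O_p(\sigma)$, before any type 1 delivery. It must then serve at least $Y-O_p(\sigma)$ customers of type 2, followed by $X_1$ customers of type 1, before it reaches the tagged customer. So $W\ge A+Y-O_p(\sigma)$. Since $X\le A\le5X/4$ and $Y\ge X$, we have $A+Y\ge1.8A$, and the second bound follows.
\end{proof}

\begin{proof}[\textbf{Proof of Result \ref{r:reach}}]
Start from any $2\eta$-interior state with $|Y-zX|\le K\sigma$. We show that, for a fixed large $T$, the expected time spent in contested states during the window is at least $cL$. In steady state this expected time is $TL$ times the probability of being contested, so the result follows. Whp all states in the window are $\eta$-interior, and they satisfy $Y\ge X$ because $z>1$.

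\emph{Reaching a critical switch.} Consider a switch of server 2 that leaves type $i$ and has remainder $a$. Call it \emph{critical} if, at that moment, $|Y-a-\ell r_iX|\le K_1\sigma$ for some integer $\ell\ge0$. Write $z=kr_i$. Either the second or the third switch leaves this type $i$. If that switch is ordinary, then $Y-kr_iX=O_p(\sigma)$ there. If it is early, then \eqref{e:early} holds with the remainder of the preceding switch. So for large $K_1$, with probability at least $1/2$, one of the first three switches is critical and occurs by time $CL$.

\emph{From a critical switch to contested states.} Restart time at the first critical switch, and relabel the types so that it leaves type 2. Consider the rest of the current run if the switch is early, together with the next $\ell$ runs of type 2. These contain $Y(0)+O_p(\sigma)$ customers, and the last of them contributes at least $X(0)-O_p(\sigma)$. Let $B(t)$ be the number of these customers not yet delivered, and let $t_*$ be the time at which $B$ reaches zero. Whp $t_*\le CL$.

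By a time $t\le t_*$, station 1 has delivered $t-Y(0)+B(t)+O_p(\sigma)$ customers of type 1. Let $H$ be the switchover that has just begun at station 2. Until server 2 switches again,
\[
Y_1(t)=B(t)+G(t)+O_p(\sigma),\qquad G(t)=t-S_2((t-H)^+).
\]
During the last of the runs we also have $B(t)=r_2X_2(t)+O_p(\sigma)$. Both error terms depend only on station 1. Choose $K_2$ so that, with probability at least $1/2$, both are at most $K_2\sigma$ in absolute value throughout.

The process $G$ is independent of station 1, and $G(t)=\mu_2H-\mu_2\eps_2t-\hat S_2(t-H)$ for $t\ge H$. With probability bounded below,
\[
G(t)>(m+2K_2)\sigma\qquad\text{for all }t\in[\eta L/2,\,CL].
\]
For $\kappa>0$, it suffices that $H$ be a large constant multiple of $\sigma$ and that $\hat S_2$ be of typical size. For $\kappa=0$, Donsker's theorem applies, and a Brownian motion stays above any given level on $[\eta/2,C]$ with positive probability. Since $G=O_p(\sigma)$, we can choose $m'$ so large that the probability remains bounded below when we also require $G\le(m'-2K_2)\sigma$.

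Whp server 2 does not switch before time $\eta L/2$, since it starts with at least $\eta L$ customers. On the events above, it then does not switch before $t_*$. Consider the times in the last run at which $X/8\le r_2X_2\le X/4$. Whp they all exceed $\eta L/2$, both servers are serving at these times, and their total length is $X(0)/8+O_p(\sigma)$. At each of them $m\sigma\le Y_1-r_2X_2\le m'\sigma$, so the state is contested for type 1.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CPR95} Coffman, E.G., Puhalskii, A.A., \& Reiman, M.I. (1995). ``Polling Systems with Zero Switchover Times: A Heavy-Traffic Averaging Principle'', \emph{Annals of Applied Probability}, vol 5, pp. 681--719.

\bibitem{CPR98} Coffman, E.G., Puhalskii, A.A., \& Reiman, M.I. (1998). ``Polling Systems in Heavy Traffic: A Bessel Process Limit'', \emph{Mathematics of Operations Research}, vol 23, pp. 257--304.

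\bibitem{ES81} Efron, B., \& Stein, C. (1981). ``The Jackknife Estimate of Variance'', \emph{Annals of Statistics}, vol 9, pp. 586--596. For the form used here, see Boucheron, S., Lugosi, G., \& Massart, P. (2013), \emph{Concentration Inequalities}, Oxford University Press, Theorem 3.1.

\bibitem{F71} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, vol II, 2nd edition, Wiley.

\bibitem{FK99} Foss, S., \& Kovalevskii, A. (1999). ``A Stability Criterion via Fluid Limits and Its Application to a Polling System'', \emph{Queueing Systems}, vol 32, pp. 131--168.

\bibitem{FFZ} Frolkova, M., Foss, S., \& Zwart, B. (2013). ``Random Fluid Limit of an Overloaded Polling Model'', arXiv:1301.4362.

\bibitem{FC85} Fuhrmann, S.W., \& Cooper, R.B. (1985). ``Stochastic Decompositions in the M/G/1 Queue with Generalized Vacations'', \emph{Operations Research}, vol 33, pp. 1117--1129.

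\bibitem{IW09} Ibrahim, R., \& Whitt, W. (2009). ``Real-Time Delay Estimation Based on Delay History'', \emph{Manufacturing \& Service Operations Management}, vol 11, pp. 397--415.

\bibitem{J08} Jennings, O.B. (2008). ``Heavy-Traffic Limits of Queueing Networks with Polling Stations: Brownian Motion in a Wedge'', \emph{Mathematics of Operations Research}, vol 33, pp. 12--35.

\bibitem{K74} Kemperman, J.H.B. (1974). ``The Oscillating Random Walk'', \emph{Stochastic Processes and their Applications}, vol 2, pp. 1--29.

\bibitem{R82} Reiman, M.I. (1982). ``The Heavy Traffic Diffusion Approximation for Sojourn Times in Jackson Networks'', \emph{Applied Probability--Computer Science: The Interface}, vol II, Birkh\"auser, pp. 409--421.

\bibitem{RW99} Reiman, M.I., \& Wein, L.M. (1999). ``Heavy Traffic Analysis of Polling Systems in Tandem'', \emph{Operations Research}, vol 47, pp. 524--534.

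\bibitem{SK21} Suman, R., \& Krishnamurthy, A. (2021). ``Conditional Waiting Time Analysis in Tandem Polling Queues'', arXiv:2105.11104.

\bibitem{SK22} Suman, R., \& Krishnamurthy, A. (2022). ``Analysis of Two-Station Polling Queues with Setups using Continuous Time Markov Chain'', arXiv:2202.10045.

\bibitem{W99} Whitt, W. (1999). ``Predicting Queueing Delays'', \emph{Management Science}, vol 45, pp. 870--888.

\bibitem{W07} Winands, E.M.M. (2007). ``On Polling Systems with Large Setups'', \emph{Operations Research Letters}, vol 35, pp. 584--590.

\end{thebibliography}
\end{document}
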